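\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage{algorithm,algorithmic}
\renewcommand{\thealgorithm}{\Alph{algorithm}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}
\begin{frontmatter}

\title{The Secret Length of Two-Stage Private Average Consensus: Lower Bounds Beyond Shannon's, Tight on Directed Rings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Dynamics-based push-sum hides the initial values from an eavesdropper by means of a secret that all agents share and use in the first few iterations. We ask how long this secret must be. We consider all two-stage algorithms for $N$ one-bit inputs. After $r$ iterations of arbitrary masking, a secret-free stage exposes the masked states and produces a common $\ell$-bit value, which the agents may decode with the secret. An eavesdropper on all links may gain at most $L$ bits of mutual information about uniformly random inputs. On the directed ring, for $r<N$, $\log(N+1)\le\ell\le N$ and $L\le N/2$, the least entropy of a secret that permits exact consensus is
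\[
\Theta\Big(N+\frac{N}{r+1}\log\frac{2N}{\ell+L}\Big).
\]
For fixed $r$, the same order holds on all strongly connected digraphs of bounded degree. If in addition $\ell+L\le N^{0.99}$, the secret must therefore be longer than all the inputs together by a factor of order $\log N$. For fixed $r$ on the ring, a second stage that adds the masked states as push-sum does, error probability at most $1/N$ and $N/(\ell+L)$ larger than every power of $\log N$, we also show that the leading constant is $1/2$.
\end{abstract}

\begin{keyword}
Average consensus, privacy preservation, push-sum, secret length, lower bounds
\end{keyword}
\end{frontmatter}

\section{Introduction}
Average consensus lets $N$ agents compute the mean of their initial values by talking to their neighbors. On unbalanced directed networks the standard method is push-sum \cite{Kempe}, whose messages disclose those values. Dynamics-based methods \cite{Gao,Cheng} therefore run in two stages. A few randomized iterations mask the states, and ordinary push-sum then averages the masked states.

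To resist an eavesdropper on every link, Cheng et al.\ \cite{Cheng} multiply the updates of iterations $0,\dots,K$ by gains $\sigma(0),\dots,\sigma(K)$ that all agents know. They show that hiding the single real number $\sigma(0)$ leaves the eavesdropper with an unbounded set of candidate inputs. They suggest protecting $\sigma(0)$ by encryption, recommend $K=1$ when only the initial values matter, and ask for a weaker secrecy assumption.

A number that must be agreed on, stored or encrypted has finitely many digits. How many secret bits does a two-stage algorithm need to keep the eavesdropper's information small? For $N$ one-bit inputs, Shannon's argument \cite{Shannon} gives about $N$ bits. We show that on bounded-degree networks, with a fixed number of masking iterations and a short consensus value, the answer has order $N\log N$, however the masking is designed.

\subsection{Related Works}
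Random flows along the edges protect a sum against curious agents without any shared secret \cite{Kreitz,Gupta}, provided that the links are private. Against an eavesdropper, Castelluccia et al.\ \cite{CMT} add a one-time pad to each input, modulo a number larger than the sum. For $N$ bits this consumes $N\log(N+1)$ bits of pad. The logarithm arises because each pad must be as wide as the sum, and one might hope to remove it by a better encoding.

The known lower bounds do not exclude this. Optimal key sizes for secure summation have been found with a server \cite{ZhaoSun}, without a server \cite{Zhang}, and with bounded leakage \cite{Chou}. The closest model to ours is Sun's oblivious server \cite{SunOblivious}, in which a keyless helper combines the users' messages and the users decode with their keys. There the optimal total key is exactly as long as the inputs. These works take inputs uniform on a finite field and add them in that field, so the sum is no wider than one input. Averaging requires the sum over the integers. For that task we know of no earlier lower bound above the total input length when the decoder holds the secret. The bounds in \cite{GIS,SunInteractive} concern a different resource, namely private randomness on secure links.

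Our proofs borrow one idea from work on compression: a short output can depend only weakly on most of many independent choices. Rothblum \cite{Rothblum} exploits short outputs in a related way to turn private-key homomorphic encryption into public-key encryption by publishing labeled ciphertexts. Drucker \cite{Drucker} develops the idea as distributional stability. The Fourier and information inequalities that we use are standard.

\subsection{Main Contributions}
All results concern one-bit inputs, mutual-information leakage, and the two-stage algorithms of Definition~\ref{def:model}.
\begin{enumerate}[i)]
\item We prove a lower bound for every such algorithm. Suppose that $n$ agents have disjoint $r$-step out-neighborhoods, the consensus value has $\ell$ bits, and the leakage is at most $L$. Exact consensus then needs $(\frac14-o(1))\,n\log\frac{n}{\ell+L}$ secret bits as $n/(\ell+L)\to\infty$ (Theorem~\ref{thm:general}). Messages may be randomized, nonlinear and arbitrarily long.
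\item If the second stage adds the masked states, the constant improves to $\frac12$ (Theorem~\ref{thm:additive}). This class contains the algorithm of \cite{Cheng} with discrete gains. The constant is attained on directed rings for fixed $r$, in the range stated in Corollary~\ref{cor:main}.
\item For the directed ring we determine the trade-off between the secret length and $r,\ell,L$ up to constant factors, for $L\le N/2$ (Corollary~\ref{cor:main}). When $\ell+L\le N^{1-c}$ for a fixed $c>0$, a secret of $O(N)$ bits suffices if and only if $r=\Omega(\log N)$. In this range, with $r\ge1$ and $L\ge1/N$, the same order is attained while curious agents learn only the sums over the components of honest agents.
\end{enumerate}

\emph{Notations:} Logarithms, the entropy $H$ and the mutual information $I$ are in base $2$. Total variation distance is $\TV$. For an index set $J$, we write $x_J$ for the entries in $J$ and $x_{-J}$ for the others. Random variables take values in standard Borel spaces, and all maps are measurable. Implicit constants are absolute unless stated otherwise.

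\section{Preliminaries}

\subsection{Graph Theory}
The network is a strongly connected digraph $\mathcal G$ on $N\ge3$ agents. Let $\dist(i,v)$ be the length of a shortest directed path from $i$ to $v$. The \emph{ball} of $i$ is $\{v:\dist(i,v)\le r\}$, and $\nu_r$ is the largest number of agents with pairwise disjoint balls.

Always $\nu_0=N$. On the directed ring, $\nu_r=\lfloor N/(r+1)\rfloor$ for $r<N$. If all in-degrees and out-degrees are at most $\Delta$, each ball meets at most $(\Delta+1)^{2r}$ balls, and a greedy choice gives $\nu_r\ge N/(\Delta+1)^{2r}$.

\subsection{Conventional Push-Sum Method}
Agent $i$ starts with a state $g_i\in\R^d$ and the weight $1$. In each iteration it splits both equally among itself and its out-neighbors, and adds up the shares that it receives. The ratio $z_i(k)$ of state to weight converges geometrically to $\frac1N\sum_jg_j$, uniformly over bounded initial states \cite{Kempe,Nedic}.

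\subsection{Privacy Concern}
Agent $i$ has an input $x_i\in\{0,1\}$ and private coins $\omega_i$. Everyone, including the eavesdropper, sees the public coins $R$. All agents hold a discrete \emph{common secret} $S$ with $H(S)<\infty$, and we call $H(S)$ its length. The variables $x,S,R,\omega_1,\dots,\omega_N$ are independent.

\begin{definition}\label{def:model}
A \emph{two-stage algorithm} with $r\ge0$ masking iterations and \emph{size} $\ell$ has the following form.
\begin{enumerate}[i)]
\item In iterations $0,\dots,r-1$, agent $i$ sends its out-neighbors arbitrary functions of $x_i,\omega_i,S,R$ and the messages it received earlier. From these data and all the messages it received, it then forms a masked state $g_i$. The \emph{transcript} $T$ consists of $R$, all these messages, and $g_1,\dots,g_N$.
\item The agents agree on a value $Y$ that is a function of $T$ and lies in a fixed set of at most $2^\ell$ elements. Each outputs $h(Y,S,R)/N$, where $h$ is integer-valued.
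\end{enumerate}
The algorithm is \emph{additive} if $g_i\in\R^d$, $\sum_ig_i\in\Z^d$, and $Y$ is the class of $\sum_ig_i$ in a fixed group $\Z_{M_1}\times\dots\times\Z_{M_d}$ of order at most $2^\ell$.
\end{definition}

We always take $\ell\ge\log(N+1)\ge2$. Exact consensus requires this, since the sum has $N+1$ possible values.

The algorithm of \cite[Algorithm 2]{Cheng}, run on bits with discrete gains, is additive. It has $r=K+1$, $S=(\sigma(0),\dots,\sigma(K))$, $g_i=x_i(K+1)$, $d=1$ and $M_1=N+1$. The masked states belong to the transcript because an eavesdropper on push-sum recovers them \cite[proof of Corollary 2]{Cheng}. Definition~\ref{def:model} also covers sums in any finite abelian group, nonlinear second stages, and decoding with the secret.

\subsection{Performance Metric}
Unless we fix it, $x$ is uniform on $\{0,1\}^N$.

\begin{definition}
The \emph{error} of an algorithm is $\Pr(h(Y,S,R)\ne\sum_ix_i)$, and the algorithm is \emph{exact} if the error is zero. Its \emph{leakage} to the eavesdropper is $I(x;T)$.
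\end{definition}

A coalition $\mathcal H$ of honest-but-curious agents sees $S$, $R$, its own inputs and coins, and the messages on its own links in both stages. As in \cite{Cheng}, it does not collude with the eavesdropper.

\begin{definition}
An algorithm is \emph{component-private} if, for every $\mathcal H$, the law of this view depends on $x$ only through $x_{\mathcal H}$ and the sums of $x$ over the weakly connected components of $\mathcal G-\mathcal H$.
\end{definition}

\begin{remark}
Our bounds do not contradict \cite[Theorem 3]{Cheng}, which concerns the diameter of the candidate set for a real-valued gain. That diameter does not control the leakage. For example, a first message that is a nonzero weight times $x_i$ reveals whether $x_i=0$.
\end{remark}

\section{Privacy-Preserving Push-Sum Algorithms}
We first give the algorithms that will match the lower bounds. Algorithm~\ref{alg:A} applies the modular pads of \cite{CMT} to groups of agents. It partitions the agents into $\gamma$ \emph{clusters} of at most $a$ agents each. Every cluster has a \emph{head} that its members can reach in at most $r$ steps. On any digraph we may use singletons, with $a=1$ and $\gamma=N$. On the ring we may use arcs, with $a=r+1$ and $\gamma=\lceil N/(r+1)\rceil$. The clusters are grouped into $d$ \emph{blocks}, and block $j$ has $b_j$ agents and a modulus $M_j\le b_j+1$.

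\begin{algorithm}[htb]
\caption{Push-sum with one wide pad per cluster}\label{alg:A}
\begin{algorithmic}[1]
\STATE \textbf{Secret:} A fair bit $s_i$ for each non-head and an integer pad $p_{\mathcal C}$ for each cluster $\mathcal C$, all independent.
\STATE Each non-head has $x_i\oplus s_i$ relayed to its head. The head of $\mathcal C$ computes $X_{\mathcal C}=\sum_{i\in\mathcal C}x_i$.
\STATE If $\mathcal C$ lies in block $j$, its head sets coordinate $j$ of its masked state to $(X_{\mathcal C}+p_{\mathcal C})\bmod M_j$. All other coordinates and masked states are zero.
\STATE The agents run push-sum and round $Nz_i(k)$ to obtain $Y$.
\STATE In each coordinate $j$ they subtract the pads of block $j$ and take the representative in $[\frac{b_j-M_j}2,\frac{b_j+M_j}2)$. They output the sum of the representatives divided by $N$.
\end{algorithmic}
\end{algorithm}

A head in Algorithm~\ref{alg:A} learns the inputs of its cluster. Algorithm~\ref{alg:B} avoids this. It computes in $\Z_{N+1}$ and gives each edge $e$ a \emph{live value} $f_e$. Let $\partial_if$ be the sum of the live values entering $i$ minus the sum of those leaving $i$. The plain form combines the flows of \cite{Kreitz,Gupta} with the pads of \cite{CMT}. The decoy form hides the real computation among fake ones, in the spirit of chaffing \cite{Rivest}.

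\begin{algorithm}[htb]
\caption{Push-sum that resists both attacks}\label{alg:B}
\begin{algorithmic}[1]
\STATE \textbf{Plain form} (any digraph, $r=1$): Every agent is a head and sends a private uniform $f_e$ on each outgoing edge.
\STATE \textbf{Decoy form} (ring, $1\le r<N$): Split the ring into $\lceil N/r\rceil$ arcs of at most $r$ agents, and let $D=2^rN^2$. Each arc $\mathcal C=(v_1,\dots,v_k)$ has the head $v_k$ and an independent secret index $t_{\mathcal C}$, uniform on $\{1,\dots,D\}$. In iteration $0$, the preceding head sends $v_1$ a private uniform vector in $\Z_{N+1}^D$. In iteration $j=1,\dots,k-1$, agent $v_j$ adds a row of $D$ bits to the vector it received and forwards the result. Entry $t_{\mathcal C}$ of this row is $x_{v_j}$, and the other entries are private fair bits. The live value of an edge into an agent of $\mathcal C$ is entry $t_{\mathcal C}$ of the vector that it carries.
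\STATE In both forms, each head $i$ has an independent uniform secret pad $p_i$ and sets $g_i=(x_i+\partial_if+p_i)\bmod(N+1)$. Non-heads set $g_i=0$.
\STATE The agents run push-sum, round to obtain $Y$, and output $((Y-\sum_ip_i)\bmod(N+1))/N$.
\end{algorithmic}
\end{algorithm}

\section{Convergence Analysis}
\begin{theorem}\label{thm:conv}
Both algorithms are additive, and every agent obtains $Y$ after finitely many iterations. Algorithm~\ref{alg:B} is exact. The error of Algorithm~\ref{alg:A} is at most $\sum_{j:M_j\le b_j}2\exp(-M_j^2/(2b_j))$. In particular it is exact if $M_j=b_j+1$ for all $j$.
\begin{proof}
The masked states are integer vectors with entries in $[0,N]$. Since $Nz_i(k)$ converges to their sum uniformly over such states, rounding returns that sum from some fixed iteration on.

In Algorithm~\ref{alg:B}, non-heads satisfy $x_i+\partial_if=0$, and $\sum_i\partial_if=0$. Hence $Y=\sum_ix_i+\sum_ip_i$ in $\Z_{N+1}$. In Algorithm~\ref{alg:A}, block $j$ is decoded correctly if its sum differs from $b_j/2$ by less than $M_j/2$. This always holds for $M_j=b_j+1$. For the other blocks, Hoeffding's inequality gives the stated bound.
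\end{proof}
\end{theorem}

\section{Privacy Analysis}

\subsection{Performance Against Honest-but-curious Attacks}
\begin{theorem}\label{thm:curious}
Both forms of Algorithm~\ref{alg:B} are component-private.
\begin{proof}
Fix $S$ and $x$. The entries that are not live, and the coins behind them, do not depend on $x$ and are independent of $f$. The live values leaving the heads are independent and uniform. Hence $f$ is uniform on
\[
\mathcal F(x)=\{f: x_i+\partial_if=0\text{ for every non-head }i\}.
\]
Let $x'$ agree with $x$ on $\mathcal H$ and have the same component sums. Routing along a spanning tree of each component gives a flow $\varphi$ that vanishes on all edges meeting $\mathcal H$ and satisfies $\partial_i\varphi=x_i-x_i'$ for every $i$. The map $f\mapsto f+\varphi$ is a bijection from $\mathcal F(x)$ to $\mathcal F(x')$. It preserves every live value that $\mathcal H$ sees and every masked state. The masked states determine the second stage, so the two views have the same law.
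\end{proof}
\end{theorem}

\subsection{Performance Against Eavesdropping Attacks}
\begin{theorem}\label{thm:upper}
Let $\log(N+1)\le\ell\le N$ and $0<L\le N$. With size $\ell$, Algorithm~\ref{alg:A} can achieve each of the following:
\begin{enumerate}[i)]
\item exactness, leakage at most $L$, and $H(S)\le N+\frac\gamma2\log\frac NL+O(\gamma)$;
\item exactness, zero leakage, and $H(S)\le N+2\gamma\log\frac{aN}\ell+O(\gamma)$;
\item error at most $1/N$, zero leakage, and $H(S)\le N+\frac\gamma2\log\frac{aN}\ell+O(\gamma\log\log N)$.
\end{enumerate}
Algorithm~\ref{alg:B} has size $\log(N+1)$. Its plain form has zero leakage and $H(S)=N\log(N+1)$. Its decoy form has leakage at most $1/N$ and $H(S)\le\lceil N/r\rceil(r+3\log(N+1))$.
\begin{proof}
In Algorithm~\ref{alg:A}, the bits $x_i\oplus s_i$ are independent of the inputs and pads, and they cost at most $N$ secret bits.

For i), use one block, $M_1=N+1$, and $\Pr(p_{\mathcal C}=z)\propto e^{-\alpha|z|}$ on $\Z$, where $\alpha=\sqrt{L/N}$. Each pad has entropy $\log(1/\alpha)+O(1)$. The natural log-likelihood ratio $\Psi$ between this law and its shift by $t$ lies in $[-\alpha|t|,\alpha|t|]$. Hoeffding's lemma gives $1=\E e^{-\Psi}\le\exp(-\E\Psi+\alpha^2t^2/2)$. So the divergence $\E\Psi$ is at most $\alpha^2t^2/2$ nats, a bound familiar from differential privacy \cite{BunSteinke}. Let $X'_{\mathcal C}$ be an independent copy of $X_{\mathcal C}$. By convexity of divergence,
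\[
I(X_{\mathcal C};X_{\mathcal C}+p_{\mathcal C})\le\frac{\alpha^2}{2\ln2}\,\E(X_{\mathcal C}-X'_{\mathcal C})^2\le\alpha^2|\mathcal C|.
\]
The clusters are independent, so the leakage is at most $\alpha^2N=L$.

For ii) and iii), take the pads of block $j$ uniform modulo $M_j$, which makes the leakage zero. Given an integer $1\le b\le N$, fill each block with clusters until it has at least $b$ agents, and merge the remainder into the last block. Then $b\le b_j\le2b+a$.

For ii), take $b=\min\{N,\lceil4(N/\ell)^2\rceil\}$ and $M_j=b_j+1$. If $b=N$, there is one block and $\log M_1\le\ell$. Otherwise $\sum_j\log M_j\le\sum_j2\sqrt{b_j}\le2N/\sqrt b\le\ell$. Each pad costs at most $2\log(aN/\ell)+O(1)$ bits.

For iii), take $b=\lceil N\log(N+1)/\ell\rceil$ and $M_j=\min\{b_j+1,\lceil\sqrt{2b_j\ln(2N^2)}\rceil\}$. There are at most $\ell/\log(N+1)$ blocks, so $\sum_j\log M_j\le\ell$. By Theorem~\ref{thm:conv} the error is at most $N\cdot N^{-2}$. Each pad costs at most $\frac12\log(aN/\ell)+O(\log\log N)$ bits.

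In Algorithm~\ref{alg:B}, the messages of iteration $0$ and the heads' masked states are uniform and jointly independent of the inputs and rows. This settles the plain form. In the decoy form, the eavesdropper also learns the $(k-1)\times D$ table of rows of each arc. Fix the inputs. The density of this table relative to a uniform table is $2^{k-1}/D$ times the number of columns equal to $(x_{v_1},\dots,x_{v_{k-1}})$. Under the uniform law that number is binomial, so the density has second moment $1+(2^{k-1}-1)/D$. By Jensen's inequality, the divergence from the uniform table is at most $\log(1+N^{-2}/2)\le N^{-2}$. Summing over the independent arcs bounds the leakage by $1/N$. The secret lengths follow by counting indices and pads.
\end{proof}
\end{theorem}

\section{Lower Bound Analysis}
Throughout this section, we consider a two-stage algorithm with $r$ masking iterations, size $\ell$, leakage at most $L$ and error at most $\epsilon\le1$. We assume no privacy against curious agents. Put
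\[
n=\nu_r,\qquad \Lambda=\frac{n}{\ell+L}.
\]

\subsection{Reduction to Independent Encoders}
Number the agents so that $1,\dots,n$ have disjoint balls, and write $[n]=\{1,\dots,n\}$.

\begin{lemma}\label{lem:split}
The data $(T,x_{n+1},\dots,x_N)$ can be split into parts $W,T_1,\dots,T_n$ with the following properties.
\begin{enumerate}[i)]
\item The vector $x_{[n]}$ is independent of $(S,W)$, and the pairs $(x_i,T_i)$, $i\in[n]$, are independent given $(S,W)$.
\item $I(x_{[n]};W,T_{[n]})\le L$.
\item $Y$ is a function of $(W,T_{[n]})$, and some integer-valued function $\tilde h(Y,S,W)$ equals $\sum_{i\le n}x_i$ with probability at least $1-\epsilon$.
\item In the additive case $\sum_vg_v=G_0+\sum_{i\le n}G_i$, where $G_0$ is a function of $W$ and $G_i$ is a function of $T_i$.
\end{enumerate}
\begin{proof}
For $k<r$, let the item $(v,k)$ be the messages that $v$ sends in iteration $k$. Let the item $(v,r)$ be $g_v$. Put $(v,k)$ into $T_i$ if $\dist(i,v)\le k$. This holds for at most one $i\in[n]$, because the balls are disjoint. Let $W$ consist of the remaining items, $R$, and $x_{n+1},\dots,x_N$.

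The item $(v,k)$ is a function of $x_v,\omega_v,S,R$ and of items $(u,k')$, where $u$ is an in-neighbor of $v$ and $k'<k$. If one of those items is in $T_i$, then so is $(v,k)$. Hence items of $W$ use only items of $W$, and items of $T_i$ use only items of $W$ and $T_i$. Agents in $[n]$ produce no item of $W$.

Conditioning independent variables on a function of one of them keeps them independent and leaves the laws of the others unchanged. Condition on $S,R,x_{n+1},\dots,x_N$, and reveal the items of $W$ in time order. Given the earlier ones, each is a function of a single $\omega_v$. So, given $(S,W)$, the variables $x_1,\dots,x_n,\omega_1,\dots,\omega_N$ are independent and the $x_i$ are fair. Moreover $T_i$ is a function of $(S,W)$, $x_i$ and the coins in the ball of $i$. This proves i).

The quantity in ii) equals $I(x_{[n]};T\mid x_{n+1},\dots,x_N)\le I(x;T)$. For iii), take $\tilde h=h-\sum_{v>n}x_v$. For iv), let $G_i$ be the sum of the masked states in the ball of $i$.
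\end{proof}
\end{lemma}

The same conditioning gives Shannon's bound in this model.

\begin{lemma}\label{lem:shannon}
An exact algorithm satisfies $H(S)\ge N-L$.
\begin{proof}
Given $(S,R)$ and the earlier items, each item is a function of a single pair $(x_v,\omega_v)$. So $x_1,\dots,x_N$ are independent given $(S,T)$. Their sum has conditional variance zero, and hence so does each of them. Thus $N=I(x;T,S)\le L+H(S)$.
\end{proof}
\end{lemma}

From now on, complements of index sets are taken in $[n]$. We need three standard facts. First, if $A$ is independent of $(B,B')$ given $(S,W)$, then
\begin{equation}\label{eq:mono}
I(A;S\mid W,B,B')\le I(A;S,B'\mid W,B)=I(A;S\mid W,B).
\end{equation}
With Lemma~\ref{lem:split} and the chain rule, this gives
\begin{equation}\label{eq:budget}
\sum_{i\le n}I(T_i;S\mid W,T_{-i})\le\sum_{i\le n}I(T_i;S\mid W,T_1,\dots,T_{i-1})\le H(S).
\end{equation}
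Second, independent variables $X_i$ satisfy $\sum_iI(X_i;O)\le I((X_i)_i;O)$ for every $O$. Third, if $X$ is a fair bit, Pinsker's inequality gives
\begin{equation}\label{eq:pinsker}
\TV(P_{O\mid X=0},P_{O\mid X=1})\le\sqrt{2I(X;O)}.
\end{equation}

\subsection{Additive Second Stage}
If agent $i$ publishes $x_i$ plus a pad, small leakage makes the pad nearly shift-invariant, and so the pad has large entropy. A general encoding has no visible pad, and its meaning may change with the secret. We show that about $\ell$ bits of advice let the eavesdropper extract an approximate additive pad from every $T_i$ at once.

\begin{theorem}\label{thm:additive}
There is an absolute constant $C_0$ such that every additive algorithm with $\Lambda\ge2$ satisfies
\[
H(S)\ge n\Big[\Big(\frac12-2\epsilon\Big)\log\Lambda-\log\log\Lambda-C_0\Big].
\]
\begin{proof}
We may assume that $\epsilon<1/4$ and that $\Lambda$ exceeds a large constant, since otherwise the bound is trivial. Put $q=\lfloor\sqrt\Lambda/\log\Lambda\rfloor$ and $\theta=1/q$. For $t\in\R/\Z$, write $\chi(t)=\exp(2\pi\sqrt{-1}\,t)$, and let $\|t\|$ be the distance from $t$ to $0$.

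\smallskip\noindent\textbf{Step I: extracting a pad.}
Call a value $(s,w)$ of $(S,W)$ \emph{good} if the conditional error is at most $1/4$. By Markov's inequality, the other values have probability at most $4\epsilon$. Fix a good value, and write $\E_{s,w}$ for the conditional expectation. Then
\[
\Big|\E_{s,w}\,\chi\big(\theta\tilde h(Y,s,w)\big)\,\chi\Big(-\theta\sum_{i\le n}x_i\Big)\Big|\ge\frac12.
\]
Expand $y\mapsto\chi(\theta\tilde h(y,s,w))$ in the characters $\chi(\langle\xi,y\rangle)$, where $\xi_j\in\{0,\frac1{M_j},\dots,\frac{M_j-1}{M_j}\}$. By Parseval and Cauchy--Schwarz, the absolute values of the coefficients sum to at most $2^{\ell/2}$. Now $Y$ is represented by $G_0+\sum_iG_i$, and the pairs $(x_i,G_i)$ are conditionally independent. So some $\xi$ satisfies
\begin{equation}\label{eq:product}
\prod_{i\le n}\big|\E_{s,w}\,\chi(\langle\xi,G_i\rangle-\theta x_i)\big|\ge2^{-\ell/2-1}\ge2^{-\ell}.
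\end{equation}
Let the advice $F$ be the first such $\xi$. Write the $i$th expectation in \eqref{eq:product} as $\rho_i\chi(c_i)$ with $\rho_i>0$ and $c_i\in\R/\Z$, and put
\[
U_i=\langle F,G_i\rangle\bmod1,\qquad \delta_i=\|U_i-\theta x_i-c_i\|.
\]
Since $1-\cos2\pi t\ge8\|t\|^2$,
\[
8\sum_i\E_{s,w}\,\delta_i^2\le\sum_i(1-\rho_i)\le-\sum_i\ln\rho_i\le\ell.
\]
If $(s,w)$ is not good, set $F=\bot$ and $U_i=c_i=\delta_i=0$. In all cases $F$ and $c_i$ are functions of $(S,W)$, and $U_i$ is a function of $(F,T_i)$.

From here on, let the index $i$ be uniform on $[n]$ and independent of everything else. Then $\E\delta_i^2\le1/(8\Lambda)$, so
\begin{equation}\label{eq:noise}
2\E\delta_i\le\Lambda^{-1/2}\le\theta/\log\Lambda.
\end{equation}

\smallskip\noindent\textbf{Step II: the advice leaks little.}
Put $Z=(i,W,F,T_{-i})$. Since $H(F)\le\ell+1\le2\ell$,
\[
I(x_i;Z,U_i)\le\frac1nI(x_{[n]};W,T_{[n]},F)\le\frac{L+2\ell}n\le\frac2\Lambda.
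\]
By \eqref{eq:pinsker}, the laws of $(Z,U_i)$ given $x_i=0$ and given $x_i=1$ are at distance at most $2/\sqrt\Lambda\le\theta$.

\smallskip\noindent\textbf{Step III: the pad is spread out.}
Cut $\R/\Z$ into $q$ half-open cells of length $\theta$, and let $\kappa$ be the cell that contains $c_i$. For each value $z$ of $Z$, rank the cells by decreasing conditional probability of being $\kappa$. Let $\operatorname{rk}$ be the rank of $\kappa$.

Fix a real $t\ge1$. Let $A_z$ be the union of the cells of rank at most $t$, and let $A_z^+=A_z\cup(A_z+\theta)$. Its length satisfies $|A_z^+|\le2t\theta$. Let $\phi_z$ be the function on $\R/\Z$ with derivative $\mathbf 1_{A_z^+}-|A_z^+|$ and minimum $0$. It is $1$-Lipschitz, takes values in $[0,2t\theta]$, and satisfies
\begin{equation}\label{eq:drift}
\phi_z(c+\theta)-\phi_z(c)\ge\theta\big(\mathbf 1_{A_z}(c)-2t\theta\big)\quad\text{for all }c.
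\end{equation}
For values $z$ with $F=\bot$, take $\phi_z=0$ instead.

By Lemma~\ref{lem:split}, $x_i$ is independent of $(Z,c_i)$. The Lipschitz property and Step II therefore give
\begin{align*}
\E[\phi_Z(c_i+\theta)-\phi_Z(c_i)]
&\le\E[\phi_Z(U_i)\mid x_i=1]-\E[\phi_Z(U_i)\mid x_i=0]+2\E\delta_i\\
&\le2t\theta^2+2\E\delta_i.
\end{align*}
Combining this with \eqref{eq:noise}, \eqref{eq:drift} and $\Pr(F=\bot)\le4\epsilon$ yields
\[
\Pr(\operatorname{rk}\le t)\le4\epsilon+\frac1{\log\Lambda}+\frac{4t}q.
\]
A cell of rank $j$ has conditional probability at most $1/j$. Hence
\[
H(\kappa\mid Z)\ge\E\log\operatorname{rk}\ge\int_0^{\log q}\Pr(\operatorname{rk}>2^u)\,du\ge(1-4\epsilon)\log q-7.
\]

\smallskip\noindent\textbf{Step IV: charging the secret.}
The cyclic distance between $\kappa$ and the cell of $U_i$ is at most $2+q\delta_i$, which has mean at most $3$. An integer variable of mean absolute value at most $3$ has bounded entropy, so $H(\kappa\mid U_i)=O(1)$. Given $Z$, the variable $U_i$ is a function of $T_i$, and $\kappa$ is a function of $S$. By \eqref{eq:mono}, \eqref{eq:budget} and data processing,
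\[
\frac{H(S)}n\ge I(T_i;S\mid Z)\ge I(U_i;\kappa\mid Z)\ge(1-4\epsilon)\log q-O(1).
\]
The theorem follows because $\log q\ge\frac12\log\Lambda-\log\log\Lambda-1$.
\end{proof}
\end{theorem}

\subsection{Arbitrary Second Stage}
Without a group there are no characters to use. A bound of the same order still holds, so replacing push-sum by another secret-free aggregation rule does not remove the logarithm.

\begin{theorem}\label{thm:general}
There is an absolute constant $C_1$ such that every two-stage algorithm with $\Lambda\ge2$ satisfies
\[
H(S)\ge n\Big[\frac{1-\epsilon}4\log\Lambda-\log\log\Lambda-C_1\Big].
\]
\begin{proof}
See \ref{app:general}.
\end{proof}
\end{theorem}

\subsection{The Optimal Secret Length}
\begin{corollary}\label{cor:main}
Let $\log(N+1)\le\ell\le N$, $0\le L\le N/2$ and $\lambda=2N/(\ell+L)$. Let $B^*$ be the infimum of $H(S)$ over exact two-stage algorithms on $\mathcal G$ with $r$ masking iterations, size $\ell$ and leakage at most $L$.
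\begin{enumerate}[i)]
\item On the directed ring, $B^*=\Theta\big(N+\frac N{r+1}\log\lambda\big)$ for $0\le r<N$.
\item If $r=0$, then $B^*=\Theta(N\log\lambda)$ for every $\mathcal G$. The same holds for any $r$ if all in-degrees and out-degrees are at most $\Delta$, with constants depending on $r$ and $\Delta$.
\item Suppose that $r\ge1$, $L\ge1/N$ and $\ell+L\le N^{1-c}$ for a fixed $c>0$. Then i) and ii) remain true when component privacy is also required, with constants depending also on $c$.
\item Consider directed rings with fixed $r$, or arbitrary $\mathcal G$ with $r=0$. Let $N\to\infty$ and $\log\lambda/\log\log N\to\infty$. The corresponding infimum over additive algorithms with error at most $1/N$ is
\[
\Big(\frac12+o(1)\Big)\frac N{r+1}\log\lambda.
\]
If $L\ge\ell$, this is also the infimum over exact additive algorithms.
\end{enumerate}
\begin{proof}
Note that $\lambda\ge4/3$ and $N/\max\{\ell,L\}\le\lambda$. For the upper bounds in i) and ii), apply Theorem~\ref{thm:upper}~i) if $L\ge\ell$, and Theorem~\ref{thm:upper}~ii) otherwise. Use arcs on the ring and singletons in general. In both cases $\gamma\log a=O(N)$.

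For the lower bounds, Theorem~\ref{thm:general} implies $H(S)\ge\frac n8\log\Lambda-O(n)$ for every $\Lambda>0$. Since $\Lambda=\lambda n/(2N)$ and $n\log(2N/n)=O(N)$, we get $n\log\lambda\le8H(S)+O(N)$. Lemma~\ref{lem:shannon} gives $N\le2H(S)$. Therefore $H(S)=\Omega(N+\nu_r\log\lambda)$, and the bounds on $\nu_r$ in Section 2.1 finish i) and ii).

In iii) we have $\log\lambda\ge c\log N$. By Theorems~\ref{thm:conv}--\ref{thm:upper}, the decoy form of Algorithm~\ref{alg:B} attains the order in i), and its plain form attains the order in ii).

In iv) we have $n=(1+o(1))N/(r+1)$ and $\log\Lambda=\log\lambda-O_r(1)$. Theorem~\ref{thm:additive} gives the lower bound. The upper bound is Theorem~\ref{thm:upper}~i) if $L\ge\ell$, and Theorem~\ref{thm:upper}~iii) otherwise.
\end{proof}
\end{corollary}

\begin{corollary}
Fix $K$ and $c\in(0,1)$. Run \cite[Algorithm 2]{Cheng} on the directed ring with one-bit inputs, any discrete law for the gains, and any local rule for choosing the masking weights. If the leakage is at most $N^{1-c}$, then as $N\to\infty$,
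\[
H(\sigma(0),\dots,\sigma(K))\ge\Big(\frac c2-o(1)\Big)\frac{N\log N}{K+2}.
\]
\begin{proof}
Apply Theorem~\ref{thm:additive} with $r=K+1$, $\ell=\log(N+1)$, $L=N^{1-c}$ and $\epsilon=0$.
\end{proof}
\end{corollary}

\begin{remark}
In \cite[Remark 7]{Cheng}, a longer masking stage serves to hide more intermediate states. Corollary~\ref{cor:main} gives it a second role in two-stage algorithms. On a ring with $\ell+L\le N^{1-c}$, the optimal secret length falls in inverse proportion to $r+1$, until $r$ has order $\log N$ and Shannon's bound takes over. In particular, the decoy form never needs $r>\lceil\log N\rceil$, so its messages have polynomial length.
\end{remark}

\section{Conclusion}
For exact two-stage consensus on one-bit inputs, we determined the order of the optimal secret length on directed rings, and on bounded-degree digraphs with a fixed number of masking iterations. In the latter case, a secret of $O(N)$ bits forces either the consensus value or the leakage to have $\Omega(N)$ bits. The bounds are information-theoretic and do not restrict computationally secure schemes. They also add nothing to Shannon's bound when $\nu_r$ is small, as on a complete graph with $r\ge1$.

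Two leading constants remain open, already for $r=0$ and $\ell=\log(N+1)$. With an arbitrary second stage and $L=1$, the coefficient of $N\log N$ lies between $1/4$ and $1/2$. For exact additive algorithms with zero leakage, it lies between $1/2$ and $1$.

\appendix
\section{Proof of Theorem~\ref{thm:general}}\label{app:general}
We give the eavesdropper two labeled samples from each agent in a random set $J$. By trying all choices among these samples, it can evaluate $Y$ on inputs whose sums differ by known amounts. This takes the place of the character in Theorem~\ref{thm:additive}. The set $J$ must be large enough that $Y$ hardly depends on one further agent, and small enough that the samples leak little.

\begin{proof}
Put $b=H(S)/n$. We may assume that $\Lambda$ exceeds a large constant and that $b+2\le\log\Lambda$, since otherwise the bound is trivial. Let
\[
m=\lfloor n/\sqrt\Lambda\rfloor,\qquad \tau=2\Lambda^{-1/4}\sqrt{\log\Lambda}.
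\]
Then $1\le m\le n/2$ and $6\tau<1$.

Given $(S,W)$, draw two independent copies $A_j^0,A_j^1$ of $(x_j,T_j)$, independently for each $j\in[n]$, and write $\Pi_j=(A_j^0,A_j^1)$. Draw fair bits $\zeta_j$ independent of all this. Let the actual pair be $(x_j,T_j)=A_j=A_j^{\zeta_j}$, and call $A_j'=A_j^{1-\zeta_j}$ the spare pair. By Lemma~\ref{lem:split}, the law of the execution is unchanged. Given $(S,W)$, all the variables $A_j,A_j',\zeta_j$ are independent.

Independently, choose a uniform $m$-set $J\subseteq[n]$ and a uniform index $i\notin J$. Put $J^+=J\cup\{i\}$ and
\[
Z=(J,i,W,T_{-J^+},\Pi_J),\qquad u=\sum_{j\in J}x_j,\qquad c=u+x_i,\qquad V=(Y,c).
\]
The variable $V$ is a function of $(Z,A_i,\zeta_J)$ and takes at most $2^\ell(N+1)\le2^{2\ell}$ values. Let $V'=(Y',c')$ be the same function of $(Z,A_i',\zeta_J)$. Then $(Z,V')$ has the same law as $(Z,V)$ and is independent of $x_i$. Also, $V'$ is independent of $A_i$ given $(S,Z)$.

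\smallskip\noindent\textbf{Step I: $V$ hardly depends on agent $i$.}
Fix $J^+$, and let $Q=(S,W,T_{-J^+},\Pi_{J^+})$. The bits $\zeta_{J^+}$ are independent of $Q$, so
\[
\sum_{j\in J^+}I(\zeta_j;Q,V)\le I(\zeta_{J^+};V\mid Q)\le2\ell.
\]
Given $J^+$, the index $i$ is uniform on $J^+$, and neither $Q$ nor $V$ depends on it. Hence
\[
I(\zeta_i;J,i,Q,V)\le\frac{2\ell}{m+1}\le\frac2{\sqrt\Lambda}.
\]
Let $\mu_{Z,A}$ be the law of $V$ obtained from $Z$, the pair $A$ at agent $i$, and uniform $\zeta_J$. By \eqref{eq:pinsker}, $\E\,\TV(\mu_{Z,A_i^0},\mu_{Z,A_i^1})\le\tau$. Given $(Z,A_i,A_i')$, the laws of $V$ and $V'$ are $\mu_{Z,A_i}$ and $\mu_{Z,A_i'}$. Therefore
\begin{equation}\label{eq:swap}
\TV\big(P_{Z,A_i,V},P_{Z,A_i,V'}\big)\le\tau.
\end{equation}
Let $P_0$ and $P_1$ be the laws of $(Z,Y,c)$ given $x_i=0$ and given $x_i=1$. Since $(Z,V')$ is independent of $x_i$, \eqref{eq:swap} implies
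\begin{equation}\label{eq:close}
\TV(P_0,P_1)\le2\tau.
\end{equation}

\smallskip\noindent\textbf{Step II: the samples leak little.}
Fix $J$, and let $O=(W,T_{[n]},x_J,A_J',\zeta_J)$. The bits $\zeta_J$ are independent of $x$ and the rest of $O$, and $A_J'$ is independent of $(x_{[n]},T_{[n]})$ given $(S,W)$. Lemma~\ref{lem:split}~ii), the chain rule and \eqref{eq:mono} give
\begin{align*}
I(x_{-J};O)&\le L+I(x_{-J};A_J'\mid W,T_{[n]},x_J)\\
&\le L+I(S;A_J'\mid W,T_{[n]},x_J)\\
&\le L+\sum_{j\in J}I(A_j';S\mid W,T_{-j})\\
&\le L+\sum_{j\in J}\big(I(T_j;S\mid W,T_{-j})+1\big).
\end{align*}
The last line holds because $(A_j',S,W,T_{-j})$ has the same law as $(A_j,S,W,T_{-j})$ and $x_j$ is one bit. By \eqref{eq:budget}, the average of the last line over $J$ is at most $L+m(b+1)$. Since $(Z,Y,u)$ is a function of $(J,i,O)$,
\[
I(x_i;Z,Y,u)\le\frac{L+m(b+1)}{n-m}\le\frac{2(b+2)}{\sqrt\Lambda}\le\frac{\tau^2}2.
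\]
Let $\mathsf s$ denote the shift $c\mapsto c+1$. The law of $(Z,Y,u)$ is $P_0$ given $x_i=0$, and is $\mathsf s^{-1}P_1$ given $x_i=1$. So \eqref{eq:pinsker} gives
\begin{equation}\label{eq:shift}
\TV(\mathsf sP_0,P_1)\le\tau.
\end{equation}

\smallskip\noindent\textbf{Step III: without $T_i$, the sum $c$ is unpredictable.}
By \eqref{eq:close} and \eqref{eq:shift}, each of $P_0$ and $P_1$ is within $3\tau$ of its own shift. So is their mixture, the law of $(Z,Y,c)$. For any integer-valued guess $\psi=\psi(Z,Y)$, it follows that
\begin{equation}\label{eq:guess}
\Pr(c=\psi)=\Pr(c\le\psi)-\Pr(c+1\le\psi)\le3\tau.
\end{equation}
By averaging, this also holds for guesses that use independent randomness.

\smallskip\noindent\textbf{Step IV: with $T_i$, it is predictable up to one unit.}
Given $(Z,T_i)$, the pair $(Y,u)$ is a function of $\zeta_J$, and $\zeta_J$ is independent of $(S,x_{-J},Z,T_i)$. Hence $u$ is independent of $(S,x_{-J})$ given $(Z,T_i,Y)$. The estimate $\tilde h(Y,S,W)-\sum_{j\in[n]\setminus J}x_j$ equals $u$ with probability at least $1-\epsilon$. By the conditional independence, the most likely value of $u$ given $(Z,T_i,Y)$ does at least as well. Call this value $\hat u(Z,T_i,Y)$, and note that it does not use the secret. By \eqref{eq:swap}, the event
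\[
\mathcal A=\big\{c'-\hat u(Z,T_i,Y')\in\{0,1\}\big\}
\]
has probability at least $1-\epsilon-\tau$.

\smallskip\noindent\textbf{Step V: charging the secret.}
Compare the true law of $(Z,T_i,V')$ with the law $P_ZP_{T_i\mid Z}P_{V'\mid Z}$. Under the latter, $\hat u(Z,T_i,Y')$ is a randomized guess made from $(Z,Y')$. Applying \eqref{eq:guess} to $\hat u$ and to $\hat u+1$ shows that $\mathcal A$ has probability at most $6\tau$ under that law.

The divergence between the two laws is $I(T_i;V'\mid Z)$. The divergence between Bernoulli laws with means $p$ and $p'$ is at least $p\log(1/p')-1$. Data processing therefore gives
\[
I(T_i;V'\mid Z)\ge(1-\epsilon-\tau)\log\frac1{6\tau}-1\ge\frac{1-\epsilon}4\log\Lambda-\log\log\Lambda-O(1).
\]
On the other hand, $V'$ is independent of $T_i$ given $(S,Z)$, and $\zeta_J$ is independent of $(T_i,S,Z)$. Thus
\[
I(T_i;V'\mid Z)\le I(T_i;S\mid Z)=I(T_i;S\mid Z,\zeta_J).
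\]
The pair $(Z,\zeta_J)$ determines $(W,T_{-i})$. By \eqref{eq:mono} and \eqref{eq:budget}, the right-hand side is at most $b$. Comparing the two bounds proves the theorem.
\end{proof}

\end{document}
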